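# The least pointwise maximal leakage of an accurate release under a Gaussian prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a state and its released version are jointly Gaussian, Liu, Kawano and Cao showed that $(\varepsilon,\delta)$-pointwise maximal leakage (PML) privacy holds exactly when $\varepsilon$ is at least the mutual information plus half a chi-squared quantile. The second term grows linearly in the dimension and is infinite at $\delta=0$. This paper keeps the Gaussian prior and the estimation accuracy, and optimizes over all mechanisms. We determine the least leakage up to a universal additive constant, for every dimension and every error covariance, whenever $\delta$ is at most of the order of the inverse dimension. The answer is the largest of three explicit terms. If no mode carries more than a third of the information, the chi-squared quantile is replaced by at most the logarithm of the dimension, and $\delta=0$ is attained. At $\delta=0$, the optimal mechanism can also reproduce all first and second moments of the Gaussian one. For a block of $T$ outputs of a stable linear system, the leakage in excess of the mutual information drops from order $T$ to $\frac12\log T+O(1)$, which is optimal.

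## I. Introduction

The statistics of a monitored system often follow from a public model, so an eavesdropper holds a prior on the state before any data are sent. Pointwise maximal leakage (PML) [3] measures the largest factor by which one observed output can raise the probability of an event above its prior value.

Liu, Kawano and Cao [1] characterized PML privacy when the state $X$ and the release $Y$ are jointly Gaussian and non-degenerate. Let $\Sigma_{XX}$ and $\Gamma$ be the prior and posterior covariances, and let $l\ge1$ be the rank of the cross-covariance. By [1, Theorem 3.3], $(\varepsilon,\delta)$-PML privacy holds if and only if
$$
\mathbf F^{-1}_{\chi^2_l}(1-\delta)\le 2\varepsilon-\log\det\Sigma_{XX}+\log\det\Gamma. \tag{1}
$$
For $\delta\le1/2$, the left side is of order $l+\log(1/\delta)$, however much noise is added. The system dictates the prior, but the Gaussian form of the release is a design choice. We determine what replaces (1) when that choice is left free.

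*Literature Review:* PML was extended to general alphabets in [4], which also evaluates the scalar Gaussian mechanism. Condition (1) was carried over to possibly degenerate releases and used for estimator design in [2]. The behavior of the Gaussian mechanism under post-processing is studied in [5]. These works keep the noise Gaussian. Optimal PML mechanisms are studied in [6], for finite alphabets.

Two topics in quantization are closely related. First, an overhead of half the logarithm of the block length is familiar from lossy coding of memoryless sources under average distortion [7], [8]. Gaussian sources under an excess-distortion criterion are treated in [9], [10]. Such results control the size or length of a code and do not bound the leakage of every output. Second, a quantizer has small PML exactly when none of its cells has small probability. This links PML to quantization under a Rényi entropy constraint of order $-\infty$ [11] and to equal-weight quantization [12], [13]. In particular, $N$ equal-weight points approximate a scalar Gaussian with squared error of order $1/(N\log N)$ [12]. The scalar case of our upper bound at $\delta=0$ follows from that rate. The results of [11]–[13] concern a fixed dimension and a scalar distortion measure.

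*Contributions:* Our results are the following.

1. We give a necessary condition and a sufficient condition for an $(\varepsilon,\delta)$-PML private mechanism with error covariance at most $\Gamma$ to exist. They differ by a universal constant plus $4\delta l$.
2. We show that every Gaussian release can be replaced by one with the same first and second moments, with $\delta=0$, and with optimal $\varepsilon$ up to a universal constant.
3. We find the optimal leakage of a block of outputs of a stable linear system up to a bounded term.

Several tools have precedents. Stopping on a threshold of the information density is used in feedback coding [14]. Selecting one of several coupled noise levels is used in differential privacy [15]. The radius of a ball of fixed mass is a standard device in geometric inference [16].

*Organization:* Section II poses the problem. Section III states the main theorem and describes the mechanisms. Section IV treats trajectories, and Section V gives a numerical comparison. The longer proofs are in the appendices.

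*Notation:* Logarithms are natural, $\gamma$ is the standard Gaussian measure, and $\mathbf F^{-1}_{\chi^2_l}$ is the chi-squared quantile function. The letter $C$ denotes universal constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. For $s\in(0,1]$, let
$$L(s):=\log(e/s),\qquad h(s):=sL(s),\qquad h(0):=0.$$
The function $h$ is increasing with $h\le1$. Moreover, $h(as)\ge ah(s)$ for $a\in(0,1]$, and $L(h(s))\ge L(s)/2$.

## II. Motivation and Definitions

### A. Motivating Example

In the smart-building study of [1, Section V], one zone has prior variance $0.9143$. Gaussian noise of variance $0.410$ gives $(6,10^{-3})$-PML privacy and leaves a mean squared error of $0.31$ times the prior variance.

Suppose that the sensor instead reports which of three equally likely intervals contains the state. The error is then $0.21$ times the prior variance, and every output leaks exactly $\log3\approx1.10$. The estimate and both privacy parameters improve at once. We want to know how far such an improvement can go in any dimension.

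### B. Leakage and Accuracy

Throughout, $X\sim\mathcal N(\mu_X,\Sigma_{XX})$ in $\mathbb R^n$ with $\Sigma_{XX}\succ0$. A *mechanism* is any Markov kernel from $\mathbb R^n$ to a standard Borel space, and $Y$ denotes its output.

**Definition 2.1** ([1], [4]). The PML of an output $y$ is
$$\ell(X\to y):=\inf\{\varepsilon:\ P_{X\mid Y=y}\le e^{\varepsilon}P_X\},$$
with $\inf\emptyset=\infty$. The mechanism is *$(\varepsilon,\delta)$-PML private* if $\mathbb P[\ell(X\to Y)\le\varepsilon]\ge1-\delta$.

When densities exist, $\ell$ is the logarithm of the essential supremum of the posterior-to-prior ratio. We use four immediate consequences of the definition.

- The leakage about a subvector is at most the leakage about $X$. A mechanism may therefore append independent simulated coordinates to $X$.
- Choosing among $(\varepsilon,\delta)$-PML private mechanisms independently of $X$, and publishing the choice, preserves $(\varepsilon,\delta)$.
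- Randomized post-processing preserves $(\varepsilon,0)$-PML privacy.
- An output of probability $p>0$ leaks at most $\log(1/p)$.

**Definition 2.2.** Let $0\prec\Gamma\preceq\Sigma_{XX}$ with $\Gamma\ne\Sigma_{XX}$. A mechanism is *$\Gamma$-accurate* if $\mathbb E[\operatorname{Cov}(X\mid Y)]\preceq\Gamma$. We write $\varepsilon^\star(\Gamma,\delta)$ for the infimum of $\varepsilon$ over all $\Gamma$-accurate, $(\varepsilon,\delta)$-PML private mechanisms.

Let $d_1\le\dots\le d_n\le1$ be the eigenvalues of $\Sigma_{XX}^{-1/2}\Gamma\Sigma_{XX}^{-1/2}$, and put $d_i:=1$ for $i>n$. Let $l$ be the number of $d_i$ below $1$. Define
$$
r_i:=1-d_i,\qquad \nu:=\sum_i r_i,\qquad \mathcal I:=\frac12\sum_i\log\frac1{d_i}=\frac12\log\frac{\det\Sigma_{XX}}{\det\Gamma}.
$$
Then $\nu\le\min\{l,2\mathcal I\}$. For a jointly Gaussian pair with posterior covariance $\Gamma$, the number $\mathcal I$ is the mutual information and $l$ is the rank in (1). That pair needs exactly the budget
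$$\varepsilon_{\rm G}:=\mathcal I+\tfrac12\mathbf F^{-1}_{\chi^2_l}(1-\delta).$$

Leakage is invariant under invertible affine maps of $X$. In the proofs of Theorem 3.1 and its lemmas we therefore take $X\sim\mathcal N(0,I_n)$ and $\Gamma=\operatorname{diag}(d_i)$.

## III. Optimal Leakage in the Static Case

### A. Necessary and Sufficient Conditions over All Mechanisms

Define $M:=\max\{M_0,M_1,M_2\}$, where
$$
M_0:=e^{\mathcal I}\sqrt{1+\nu},\qquad
M_1:=\frac1{\max\{h(d_1),\sqrt{d_1h(\delta)}\}},\qquad
M_2:=\frac{L(\max\{d_2,\delta\})}{\sqrt{d_1d_2}}.
$$
Our main result is the following.

**Theorem 3.1.** *There is a universal constant $C$ such that, for all $n$, $\Sigma_{XX}$, $\Gamma$ and $\delta\in[0,1/2]$:*

*(i) if $\varepsilon\ge\log M+C$, then a $\Gamma$-accurate, $(\varepsilon,\delta)$-PML private mechanism exists;*

*(ii) if such a mechanism exists, then $\varepsilon\ge\log M-4\delta l-C$.*

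*In particular, $\varepsilon^\star(\Gamma,\delta)=\log M+O(1)$ uniformly for $\delta\le1/(2l)$, and*
$$
\varepsilon^\star(\Gamma,0)=\log\max\left\{\sqrt{\frac{1+\nu}{d_1\cdots d_n}},\ \ \frac1{d_1\log(e/d_1)},\ \ \frac{\log(e/d_2)}{\sqrt{d_1d_2}}\right\}+O(1).
$$

*Proof:* See Appendix III for (i) and Appendix IV for (ii). ∎

The term $M_0$ involves all modes. The terms $M_1$ and $M_2$ involve only the one or two most accurately released modes. They arise in the tails of the prior, where a set of probability $e^{-\varepsilon}$ has to be wide.

The theorem applies directly to the setting of (1).

**Corollary 3.2.** *Let $(X,Y)$ be jointly Gaussian and non-degenerate, with posterior covariance $\Gamma\neq\Sigma_{XX}$. Evaluate $M$ at $\delta=0$. There is a $(\log M+C,0)$-PML private mechanism $\tilde Y$ such that $(X,\tilde Y)$ has the same mean and covariance as $(X,Y)$. No mechanism with these moments is $(\varepsilon,0)$-PML private with $\varepsilon<\log M-C$.*

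*Proof:* Take the mechanism of Theorem 3.1(i), and let $\bar X$ be its centered posterior mean. Accuracy gives
$$S:=\operatorname{Cov}(\bar X)\succeq\Sigma_{XX}-\Gamma=\Sigma_{XY}\Sigma_{YY}^{-1}\Sigma_{XY}^\top.$$
By the Schur complement, the range of $\Sigma_{XY}$ lies in that of $S$, and $\Theta':=\Sigma_{YY}-\Sigma_{XY}^\top S^\dagger\Sigma_{XY}\succeq0$. Release
$$\tilde Y:=\mu_Y+\Sigma_{XY}^\top S^\dagger\bar X+V',$$
with independent $V'\sim\mathcal N(0,\Theta')$. Since $\operatorname{Cov}(X,\bar X)=S$, the moments match, and post-processing preserves the guarantee.

Conversely, any release with these moments has linear estimation error covariance $\Gamma$. It is thus $\Gamma$-accurate, and Theorem 3.1(ii) applies. ∎

### B. Mechanisms

The construction has three ingredients. The first turns a tail bound on the information density into a bound that holds for every released output. It does not use Gaussianity.

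**Lemma 3.3.** *Let $Y_1,\dots,Y_J$ be arbitrarily coupled with $X$, and let $P_{XY_j}$ have density $e^{\imath_j}$ with respect to $P_X\otimes P_{Y_j}$. Fix $a_j\in\mathbb R$ and $\pi_j>0$, and call $j$ eligible if $\imath_j(X,Y_j)\le a_j$. There is a random index $\kappa\in\{1,\dots,J,\infty\}$ such that, for each $j\le J$:*

*(i) $j$ is eligible on $\{\kappa=j\}$;*

*(ii) $\mathbb P[\kappa>j,\ j\text{ is eligible}]\le\pi_j$;*

*(iii) on $\{\kappa=j\}$, the output $(\kappa,Y_\kappa)$ leaks at most $a_j-\log\pi_j$ almost surely.*

*Proof:* Define recursively
$$B_j:=\{\kappa\ge j,\ j\text{ is eligible}\},\qquad g_j(y):=\mathbb P[B_j\mid Y_j=y],\qquad \{\kappa=j\}:=B_j\cap\{g_j(Y_j)\ge\pi_j\}.$$
Item (i) is immediate. The probability in (ii) equals $\mathbb E[g_j(Y_j);\,g_j(Y_j)<\pi_j]\le\pi_j$. For measurable sets $A$ and $F$,
$$
\begin{aligned}
\mathbb P[X\in A,\ Y_j\in F,\ \kappa=j]&\le e^{a_j}P_X(A)\,\mathbb P[Y_j\in F,\ g_j(Y_j)\ge\pi_j]\\
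&\le e^{a_j}\pi_j^{-1}P_X(A)\,\mathbb P[Y_j\in F,\ \kappa=j].
\end{aligned}
$$
This proves (iii). ∎

The second ingredient applies Lemma 3.3 to Gaussian mechanisms that share one noise vector and have slightly different noise levels. The selected level offsets the fluctuation of the information density. About $\sqrt\nu$ levels are effectively used, which produces the factor $\sqrt{1+\nu}$.

**Lemma 3.4.** *Let $X\sim\mathcal N(0,I_n)$ with $n\ge0$, and let $0<d_*\le1$, $d_i\in[d_*,1]$ and $v_i\in[0,1]$. There are a mechanism $Y$, an estimator $\hat X(Y)$ and a function $\Xi(Y)\in[0,\log(1/d_*)]$ such that $\mathbb Ee^{\Xi}\le C$ and*
$$\ell(X\to Y)\le\mathcal I+\tfrac12\log(1+\nu)+256\,\Xi+C\quad\text{a.s.},$$
$$\sum_i\frac{v_i}{d_i}\,\mathbb E(X_i-\hat X_i)^2\le\sum_iv_i+C.\tag{2}$$

*Proof:* See Appendix I. ∎

The third ingredient removes the random excess $\Xi$. A fixed number of leading coordinates are quantized, and their cells are widened when $\Xi$ is large.

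**Proposition 3.5.** *For every $v\in[0,1]^n$ and $\delta\in[0,1/2]$, there are a $(\log M+C,\delta)$-PML private mechanism and an estimator satisfying (2).*

*Proof:* See Appendix II. ∎

A separation argument then converts these weighted error bounds into the matrix bound of Definition 2.2.

### C. Comparison with the Gaussian Mechanism and Mutual Information

**Corollary 3.6.** *The following hold with universal constants.*

*(i) For $0<\delta\le1/2$, we have $\varepsilon^\star(\Gamma,\delta)\le\mathcal I+\frac12\log(l+1/\delta)+C$.*

*(ii) If $\frac12\log(1/d_1)\le\mathcal I/3$ and $0\le\delta\le1/(2l)$, then $\varepsilon^\star(\Gamma,\delta)=\mathcal I+\frac12\log(1+\nu)+O(1)$.*

*(iii) If $d_1=\dots=d_l$, then $\varepsilon^\star(\Gamma,0)$ equals, up to $O(1)$,*
$$2\mathcal I-\log(1+\mathcal I)\ \ (l=1),\qquad \mathcal I+\log(1+\mathcal I)\ \ (l=2),\qquad \mathcal I+\tfrac12\log(1+\nu)\ \ (l\ge3).$$

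*Proof:* We use $L(s)\le2s^{-1/2}$. For (i), $M_0\le e^{\mathcal I}\sqrt{1+l}$ and $M_1,M_2\le2e^{\mathcal I}\delta^{-1/2}$. For (ii), $M_1,M_2\le L(d_1)/d_1\le2d_1^{-3/2}\le2e^{\mathcal I}$. In (iii), the largest term up to constants is $M_1$ for $l=1$ and $M_2$ for $l=2$, while (ii) covers $l\ge3$. ∎

By (i), for every $\Gamma$, the left side of (1) can be lowered from order $l+\log(1/\delta)$ to $\log(l+1/\delta)+C$. By (iii), each of $M_0$, $M_1$ and $M_2$ is needed in Theorem 3.1.

**Remark 3.7.** A term of order $\delta l$ cannot be removed from Theorem 3.1(ii). Take $d_i=1/4$ and $n=l\ge3$. Publish $X$ with probability $\delta$, and otherwise run the mechanism of Theorem 3.1(i) for the target $\Gamma/(1-\delta)$ with failure probability zero. This gives $\varepsilon^\star(\Gamma,\delta)\le\log M-\delta l/2+C$.

## IV. Private Release of Trajectories

Consider the stationary Gaussian system
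$$X_{k+1}=AX_k+W_k,\qquad Y_k=HX_k+V_k.$$
Here $A$ is Schur stable and $H\in\mathbb R^{m\times n}$ has rank $m\ge1$. The noises are independent and white, with covariances $Q\succ0$ and $\Theta\succ0$.

Take the secret to be $(X_1,\dots,X_T)$, and let $\mathcal I_T$ be its mutual information with $(Y_1,\dots,Y_T)$. The median of $\chi^2_l$ is at least $l-1$. By (1), the Gaussian release therefore needs $\varepsilon\ge\mathcal I_T+(mT-1)/2$ for every $\delta\le1/2$.

**Theorem 4.1.** *Consider releases $(\tilde Y_1,\dots,\tilde Y_T)$ whose first and second moments, jointly with the states, equal those of $(Y_1,\dots,Y_T)$. For $0\le\delta\le1/(2T)$, the least $\varepsilon$ for which such a release is $(\varepsilon,\delta)$-PML private is*
$$\mathcal I_T+\tfrac12\log T+O(1),$$
*where the bounded term depends only on $(A,H,Q,\Theta)$.*

*Proof:* The spectral density of the state is bounded above and below by positive multiples of the identity. The same is then true of the stacked covariance $\Sigma_T$, uniformly in $T$.

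Put $H_T:=I_T\otimes(\Theta^{-1/2}H)$. The $d_i$ below $1$ are the numbers $1/(1+s)$, where $s$ runs over the $mT$ eigenvalues of $H_T\Sigma_TH_T^\top$. They lie in a fixed compact subset of $(0,1)$. Hence $M_1$ and $M_2$ are bounded, $\nu$ is of order $T$, and $\delta l\le m/2$.

Corollary 3.2 gives the upper bound. Every release with the stated moments is $\Gamma$-accurate for the Gaussian posterior covariance $\Gamma$, so Theorem 3.1(ii) gives the lower bound. ∎

Since the moments agree, the Kalman filter and every other linear processor have the same error covariance on $\tilde Y$ as on $Y$. The mechanism acts on the whole block and is not causal.

## V. Numerical Comparison

The constant obtained in the proof of Theorem 3.1 is very large, and we have not optimized it. An explicit example shows that the gain is already present in moderate dimension.

Let $X\sim\mathcal N(0,I_l)$ and $\Gamma=dI_l$, with $l\ge2$ and $a^2:=(1-d)l/(l-1)<1$. Release a uniformly random unit vector $Y$ subject to $Y^\top X\ge a|X|$. Spherical caps are used in this way for local privacy in [17].

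The posterior is the prior conditioned on a cone. Its mean is $bY$ with $b\ge a\,\mathbb E|X|\ge a\sqrt{l-1}$, so the error covariance is $(1-b^2/l)I_l\preceq\Gamma$. Bounding the area of a cap from below by the volume of its base shows that every output leaks at most
$$\frac{l-1}2\log\frac1{1-a^2}+\frac12\log(2\pi l).$$
For $l=100$ and $d=1/2$, we have $\mathcal I\approx34.7$. This mechanism achieves $\varepsilon\le38.1$ with $\delta=0$. The Gaussian mechanism needs $\varepsilon_{\rm G}\approx109.4$ with $\delta=10^{-3}$.

## VI. Conclusion

We have determined, up to a universal constant, the least PML compatible with a given error covariance under a Gaussian prior, for $\delta\le1/(2l)$. The chi-squared term of the Gaussian mechanism is a cost of the noise distribution and can be reduced to its logarithm at no loss of accuracy. We leave open a sharp formula when $\delta l$ is large, efficient mechanisms with small constants for general $\Gamma$, and a causal version of Theorem 4.1.

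## Appendix I. Proof of Lemma 3.4

Append four simulated coordinates with $d_i=1/2$ and $v_i=0$. This changes $\mathcal I$ and $\log(1+\nu)$ by $O(1)$. We may thus assume $\nu\ge2$ and $d_i\ge d_*/2$.

**(Step 1) A family of Gaussian mechanisms.** For $|t|\le1/2$, put
$$d_i(t):=d_i(1+tr_i),\qquad r_i(t):=1-d_i(t)=r_i(1-td_i).$$
With one independent $N\sim\mathcal N(0,I_n)$, define
$$Y_i(t):=\sqrt{r_i(t)}\,X_i+\sqrt{d_i(t)}\,N_i,\qquad \hat X_i(t):=\sqrt{r_i(t)}\,Y_i(t).$$
The information density of $(X,Y(t))$ is $\mathcal I(t)+S(t)$, where $\mathcal I(t):=-\frac12\sum_i\log d_i(t)$ and
$$S(t):=\sum_i\Big[\tfrac12r_i(t)(X_i^2-N_i^2)+\sqrt{r_i(t)d_i(t)}\,X_iN_i\Big].$$
Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$\mathcal I-t\nu/2\le\mathcal I(t)\le\mathcal I-t\nu/2+t^2\nu/2.\tag{3}$$
The weighted error is
$$G(t):=\sum_i\frac{v_i}{d_i}(X_i-\hat X_i(t))^2=\sum_iv_i(1+tr_i)\big(\sqrt{d_i(t)}X_i-\sqrt{r_i(t)}N_i\big)^2.$$
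Its mean is $\sum_iv_i+t\sum_iv_ir_i$. Put $\tilde G(t):=G(t)-\mathbb EG(t)$.

Both $S$ and $\tilde G$ are linear combinations of the centered variables $X_i^2-1$, $N_i^2-1$ and $X_iN_i$. The first two $t$-derivatives of their coefficients are $O(\sqrt{r_i})$, and so are the coefficients of $S$ themselves. By independence, $S(0)$ and these derivatives of $S$ and $\tilde G$ have $L^2$ norm $O(\sqrt\nu)$. Using $\sup|f'|\le|f'(0)|+\int|f''|$, we obtain
$$\Lambda:=|S(0)|+\sup_t|S'(t)|+\sup_t|\tilde G'(t)|,\qquad \mathbb E\Lambda^2\le C\nu.\tag{4}$$
Note that $|S(t)|\le\Lambda$ for all $t$.

**(Step 2) The mechanism and its leakage.** Let $t_k:=k/\nu$ for $|k|\le k_*:=\lfloor\nu/2\rfloor$. Then $t_*:=t_{k_*}\in[1/4,1/2]$. Let $U:=\lceil128\log(1/d_*)\rceil$. Apply Lemma 3.3 to the following candidates, in this order:

- the outputs $Y(t_k)$ for increasing $k$, with $a_k=\mathcal I-\nu t_k^2/4$ and $\pi_k=\nu^{-1/2}e^{-\nu t_k^2/4}$;
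- identical copies of $Y(t_*)$, numbered $u=1,\dots,U$, with parameters $a_{k_*}+u$ and $\pi_{k_*}e^{-u}$.

Assign $u=0$ to all candidates of the first list. Let $F$ be the event that none is selected. Let $\tau$ be the parameter $t$ of the selected candidate, with $\tau:=t_*$ on $F$.

Off $F$, release the selected index and $Y(\tau)$, estimate by $\hat X(\tau)$, and set $\Xi:=\min\{u/128,\log(1/d_*)\}$. On $F$, release a symbol $\perp$, estimate by $0$, and set $\Xi:=\log(1/d_*)$. Finally, replace the output by $\perp$ independently with probability $p_0:=(d_*/\nu)^2$. This last step does not change the posterior of any other output.

By Lemma 3.3(iii), an output other than $\perp$ leaks at most
$$\mathcal I+\tfrac12\log\nu+2u\le\mathcal I+\tfrac12\log\nu+256\,\Xi+2.$$
The symbol $\perp$ leaks at most $2\log\nu+2\Xi\le\mathcal I+2\Xi+C$, because $\mathcal I\ge\nu/2$. This proves the leakage bound.

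The $i$th summand of $S(t)$ is a quadratic form in $(X_i,N_i)$ with eigenvalues $\pm\frac12\sqrt{r_i(t)}$. Therefore
$$\mathbb Ee^{S(t_*)/64}=\prod_i\big(1-r_i(t_*)/4096\big)^{-1/2}\le e^{\nu/4096}.$$
Regard the candidate $k_*$ as copy $0$. If copy $u$ is not eligible, then (3) gives $S(t_*)>\nu/32+u$. Markov's inequality and Lemma 3.3(ii) yield
$$\mathbb P[\text{no selection up to and including copy }u]\le2e^{-\nu/4096-u/64},\qquad0\le u\le U.$$
Hence $\mathbb P[F]\le2e^{-\nu/4096}d_*^2\le Cp_0$, and summing over $u$ gives $\mathbb Ee^\Xi\le C$.

**(Step 3) Moments of $\tau$.** Define
$$\tau_0:=\min\{8\Lambda/\nu,\ 2S(0)/\nu+112\Lambda^2/\nu^2\}.$$
Since $-2x+112x^2\ge-1/112$, we have $\tau_0>-t_*$. By (4) and $\mathbb ES(0)=0$, we have $\mathbb E\tau_0\le C/\nu$.

We claim that every grid point $t>\tau_0$ is eligible. If $t$ is not eligible, then (3) gives
$$t\nu/2-3\nu t^2/4<S(t).$$
For $t>0$, the left side is at least $t\nu/8$. Thus $t\le8\Lambda/\nu$ in all cases. If $|t|\le8\Lambda/\nu$, then $S(t)\le S(0)+|t|\Lambda$ gives $t\le2S(0)/\nu+112\Lambda^2/\nu^2$. If $t<-8\Lambda/\nu$, the same bound follows from $|S(0)|\le\Lambda$. This proves the claim.

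By Lemma 3.3(ii), $\mathbb P[\tau_0<t_k<\tau]\le\pi_k$. Moreover,
$$\tau\le\tau_0+\big(1+\#\{k:\tau_0<t_k<\tau\}\big)/\nu,\qquad \sum_k\pi_k\le C.$$
Therefore $\mathbb E\tau\le C/\nu$.

If $\tau>(8\Lambda+1)/\nu$, then $\tau=t_{k+1}$ for some $k$ with $\tau_0<t_k<\tau$. If $\tau<0$, then Lemma 3.3(i) and (3) give $|\tau|\le2\Lambda/\nu$. Consequently,
$$\mathbb E\tau^2\le\mathbb E(8\Lambda+1)^2/\nu^2+\sum_{k<k_*}t_{k+1}^2\pi_k\le C/\nu.$$

**(Step 4) The error.** By Step 3, (4) and the Cauchy–Schwarz inequality,
$$\mathbb EG(\tau)\le\sum_iv_i+\Big(\sum_iv_ir_i\Big)\mathbb E\tau+\mathbb E[|\tau|\Lambda]\le\sum_iv_i+C.$$
On $F$, estimating by $0$ adds to $G(t_*)$ the quantity
$$\sum_i\frac{v_i}{d_i}\big(2X_i\hat X_i(t_*)-\hat X_i(t_*)^2\big).$$
Its summands are independent, with means $O(r_i/d_*)$ and variances $O(r_i/d_*^2)$. Its $L^2$ norm is thus $O(\nu/d_*)$, and its contribution on $F$ is at most $C(\nu/d_*)\sqrt{\mathbb P[F]}\le C$.

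On the independent erasure, the expected error is $\sum_iv_i/d_i\le\sum_iv_i+2\nu/d_*$. Since $p_0\nu/d_*\le1$, (2) follows. ∎

## Appendix II. Proof of Proposition 3.5

For integers $k\ge0$, let
$$J_k:=[\sqrt{2k},\sqrt{2k+2}),\qquad J_k^+:=[\sqrt{2k},\infty),\qquad w_k:=(1+k)^{-1/2},\qquad q_k:=e^{-k}w_k.$$
The interval $J_k$ has length $\asymp w_k$, and the Gaussian density on it is $\asymp e^{-k}$. For a standard normal $\xi$, the usual tail estimates give
$$\gamma(J_k)\asymp\gamma(J_k^+)\asymp q_k,\qquad \mathbb E[(\xi-\sqrt{2k})^2\mid\xi\in J_k^+]\lesssim w_k^2.\tag{5}$$
Also, $q_k/4\le q_{k+1}<q_k$ and $1+k\le L(q_k)\le\frac32(1+k)$.

Put $K:=515$. Appending coordinates with $d_i=1$ and $v_i=0$, assume $n\ge K$. Call $X_1,\dots,X_K$ the *head* and the remaining coordinates the *tail*. It suffices to obtain mean squared error $O(d_i)$ for each head coordinate, and (2) for the tail.

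**(Step 1) A coarse box.** Define
$$T_1:=\max\{k:q_k\ge h(d_1)\},\qquad T_2:=\Big\lfloor\log\frac1{d_2}\Big\rfloor,\qquad T_i:=\Big\lfloor\frac43\log\frac{1+\nu}{d_i}\Big\rfloor\quad(3\le i\le K).$$
Starting from $s_0:=0$, set
$$k_i:=\min\{\lfloor X_i^2/2\rfloor,\ (T_i-s_{i-1})_+\},\qquad s_i:=s_{i-1}+k_i,\qquad\sigma:=s_K.$$
Call $i$ *saturated* if $k_i=(T_i-s_{i-1})_+$. In that case $s_i\ge T_i$.

The mechanism releases the signs of the head coordinates and $k_1,\dots,k_K$. This reveals exactly that the head lies in a box, whose $i$th side is $\pm J_{k_i}^+$ if $i$ is saturated and $\pm J_{k_i}$ otherwise.

Since $s_i\le\frac12\sum_{j\le i}X_j^2$, we have $\mathbb Ee^{3\sigma/4}\le2^K$. Hence
$$\mathbb P[\sigma\ge T_i]\lesssim d_i/(1+\nu),\qquad 3\le i\le K.\tag{6}$$
Estimate a saturated coordinate by the finite endpoint of its side. By (5), the resulting contribution to its mean squared error is $O(d_i)$:

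- For $i\ge3$, this follows from (6).
- For $i=2$, use $\mathbb P[s_2\ge T_2]\le e^{-T_2}\le ed_2$.
- For $i=1$, the inequality $q_{T_1+1}<h(d_1)$ gives $q_{T_1}\le4h(d_1)$ and $1+T_1\gtrsim L(d_1)$. Thus $q_{T_1}w_{T_1}^2\lesssim d_1$.

If $\delta>0$, call the box *exceptional* when $s_2>\log(2/\delta)$ or $q_{k_1}<c_0\delta$. The first event has probability at most $\delta/2$. By (5), so does the second for a small universal $c_0\in(0,1]$. On exceptional boxes, publish $X$, with zero error. If $\delta=0$, no box is exceptional. It remains to treat the other boxes with leakage at most $\log M+C$.

**(Step 2) Refinement.** Given mesh sizes $\eta_i\in(0,\infty]$, split each unsaturated side into the fewest equal pieces of length at most $\eta_i$. Leave saturated sides whole. Release the cell that contains the head, and estimate each unsaturated coordinate by an endpoint of its piece. Its squared error is at most $\eta_i^2$, and (5) gives
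$$\gamma(\text{cell})\gtrsim e^{-\sigma}\prod_{i\le K}\min\{\eta_i,w_{k_i}\}.\tag{7}$$

*Case A: $\sigma\le T_3$.* Let $\nu_{\rm t}:=\sum_{i>K}r_i\ge\nu-K$. Choose $\theta\in[0,1]$ with $\theta\nu_{\rm t}=\min\{\nu_{\rm t},8\sigma\}$. For $i>K$, put $d_i':=d_i(1+\theta r_i)\in[d_K,1]$.

Apply Lemma 3.4 to the tail, with targets $d_i'$, weights $v_id_i'/(2d_i)$ and $d_*=d_K$, and release its output. Given the box, the weighted error of the tail is at most $\sum_{i>K}v_i+8\sigma+C$. Since $\log(1+x)\ge x/2$ on $[0,1]$, its leakage is at most
$$\frac12\sum_{i>K}\log\frac1{d_i}-\min\{\nu_{\rm t}/4,2\sigma\}+\frac12\log(1+\nu)+256\,\Xi+C.\tag{8}$$
Now refine the head with
$$\eta_i:=\sqrt{d_i}\,e^{3\sigma/8}\quad(i\le3),\qquad \eta_i:=\sqrt{d_i}\,e^{\Xi/2}\le1\quad(4\le i\le K).$$
The exponential moments of $\sigma$ and $\Xi$ give $\mathbb E[\eta_i^2;\text{Case A}]\lesssim d_i$.

We have $\min\{\eta_i,w_{k_i}\}\ge\min\{\eta_i,1\}(1+\sigma)^{-1/2}$ and $K-3=512$. Therefore (7) yields
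$$-\log\gamma(\text{cell})\le\frac12\sum_{i\le K}\log\frac1{d_i}+\sigma+\frac K2\log(1+\sigma)-256\,\Xi-\min\Big\{\frac{9\sigma}8,\frac32\log\frac1{d_3}\Big\}+C.\tag{9}$$

Given the box, the head is independent of the tail and its output. The posterior is therefore the product of $\gamma$ conditioned on the cell and the posterior of the tail. The total leakage is at most the sum of (8) and (9), in which $\Xi$ cancels.

The two minima in (8) and (9) add up to at least $9\sigma/8-C$. This is clear if either is attained by its $\sigma$ term. Otherwise their sum is
$$\frac{\nu_{\rm t}}4+\frac32\log\frac1{d_3}\ge\frac32\log\frac{1+\nu}{d_3}-C\ge\frac98T_3-C.$$
Since $\frac K2\log(1+\sigma)-\sigma/8\le C$, the leakage is at most $\log M_0+C$.

In the two remaining cases, $\sigma>T_3\ge\dots\ge T_K$. From $s_i\le\max\{s_{i-1},T_i\}$, downward induction shows that coordinates $3,\dots,K$ are saturated with $k_i=0$. We take $\eta_i=\infty$ for these coordinates. We release nothing about the tail and estimate it by $0$.

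*Case B: $T_3<\sigma\le T_2$.* Let $\lambda:=L(\max\{d_2,\delta\})$. Here $\sigma=s_2$, and $\sigma\le\lambda$ because the box is not exceptional. For $i=1,2$, put $\eta_i:=(d_ie^\sigma/\lambda)^{1/2}$.

Then $\eta_i\le\lambda^{-1/2}\lesssim w_{k_i}$. By (7), $\gamma(\text{cell})\gtrsim\sqrt{d_1d_2}/\lambda=1/M_2$. Since $(X_1^2+X_2^2)/2$ is exponential with mean one,
$$\mathbb E[\eta_i^2;\text{Case B}]\le\frac{d_i}\lambda\,\mathbb E\min\{e^{(X_1^2+X_2^2)/2},e^\lambda\}=\frac{d_i(1+\lambda)}\lambda\le2d_i.$$

*Case C: $\sigma>\max\{T_2,T_3\}$.* Now coordinate $2$ is also saturated with $k_2=0$, and $\sigma=k_1$. Put $\eta_1:=e^\sigma/M_1$, $\eta_2:=\infty$ and $p:=\max\{h(d_1),\delta\}$. Then $q_{k_1}\ge c_0p$.

We have $1/M_1\le p$. Indeed, $d_1h(\delta)\le\delta h(d_1)$ if $\delta\ge d_1$, and $d_1h(\delta)\le h(d_1)^2$ otherwise. Thus (7) gives $\gamma(\text{cell})\gtrsim\min\{1/M_1,q_{k_1}\}\gtrsim1/M_1$.

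The sequence $e^{2k}q_k=1/((1+k)q_k)\asymp1/h(q_k)$ grows geometrically. Hence
$$\mathbb E[\eta_1^2;\text{Case C}]\lesssim M_1^{-2}\sum_{k:\,q_k\ge c_0p}e^{2k}q_k\lesssim\frac1{M_1^2h(p)}\le2d_1.$$
The last inequality uses $h(p)\ge\max\{\frac12d_1L(d_1)^2,h(\delta)\}\ge1/(2d_1M_1^2)$.

**(Step 3) The total error.** Steps 1 and 2 give mean squared error $O(d_i)$ for each head coordinate. In Cases B and C, the conditional weighted error of the tail is $\sum_{i>K}v_i/d_i\le\sum_{i>K}v_i+\nu/d_3$. Its overall weighted error is therefore at most
$$\sum_{i>K}v_i+8\,\mathbb E\sigma+C+\frac\nu{d_3}\,\mathbb P[\sigma>T_3].$$
By (6), this is at most $\sum_{i>K}v_i+C$. ∎

## Appendix III. Proof of Theorem 3.1(i)

Let $C_1$ be the constant in (2) for Proposition 3.5, and fix an integer $R>C_1+1$.

**(Step 1) Removing the additive error.** Let $\omega\in\mathbb R^n$ be nonnegative and nonzero, and put $b_i:=\omega_id_i$. Let $\mathcal J$ index the $\min\{R,n\}$ largest $b_i$, and put $b_{\mathcal J}:=\sum_{i\in\mathcal J}b_i>0$. Define $d_i':=d_i/R$ on $\mathcal J$ and $d_i':=d_i$ elsewhere.

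This change raises $\mathcal I$ by at most $\frac R2\log R$ and $\nu$ by at most $R$. It lowers each sorted $d_i$ by a factor of at most $R$. Hence it multiplies $M$ by at most a universal constant.

The weights $v_i:=\omega_id_i'$ satisfy $\max_iv_i\le b_{\mathcal J}/R$. Apply Proposition 3.5 to $d'$ and $v/\max_iv_i$. We obtain a $(\log M+C,\delta)$-PML private mechanism, with $C$ independent of $\omega$, such that
$$\sum_i\omega_i\mathbb E(X_i-\hat X_i)^2\le\sum_iv_i+C_1\frac{b_{\mathcal J}}R=\sum_ib_i-\Big(1-\frac{1+C_1}R\Big)b_{\mathcal J}<\sum_i\omega_id_i.\tag{10}$$

**(Step 2) Separation.** Let $\mathcal D$ be the set of $e\in\mathbb R^n$ for which some $(\log M+C,\delta)$-PML private mechanism and estimator satisfy $\mathbb E(X_i-\hat X_i)^2\le e_i$ for all $i$. Public random choice makes $\mathcal D$ convex, and $\mathcal D$ is closed under increasing coordinates.

If $d\notin\mathcal D$, there is a nonzero $\omega$ with $\omega^\top e\ge\omega^\top d$ on $\mathcal D$, and necessarily $\omega\ge0$. This contradicts (10). Thus $d\in\mathcal D$.

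**(Step 3) Symmetrization.** Take a mechanism that witnesses $d\in\mathcal D$. Let $D$ be a published diagonal matrix of independent uniform signs. Run the mechanism on $DX$, and multiply the resulting estimate by $D$.

Privacy is unchanged. The second-moment matrix of the error becomes diagonal, with entries at most $d_i$. This matrix dominates $\mathbb E[\operatorname{Cov}(X\mid Y)]$, so the mechanism is $\Gamma$-accurate. ∎

## Appendix IV. Proof of Theorem 3.1(ii)

Fix a $\Gamma$-accurate, $(\varepsilon,\delta)$-PML private mechanism. Let $\mathcal G:=\{\ell(X\to Y)\le\varepsilon\}$, so that $\mathbb P[\mathcal G]\ge1-\delta\ge1/2$. Put $\bar X:=\mathbb E[X\mid Y]$.

**(Step 1) The term $M_0$.** In this step we retain only the first $l$ coordinates. Since $\mathbb E\bar X_i^2\ge r_i>0$, we can choose $\lambda_i\in(0,1]$ with $(2\lambda_i-\lambda_i^2)\mathbb E\bar X_i^2=r_i$. Then $c_i:=\lambda_i\bar X_i$ satisfies
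$$\mathbb E(X_i-c_i)^2=d_i,\qquad\mathbb Ec_i^2\le r_i.$$
Let $P_c:=\mathcal N(c,\operatorname{diag}(d_i))$. Its log-density with respect to $\gamma$ is
$$\jmath_c(x)=\mathcal I+\frac12\sum_i\big[x_i^2-(x_i-c_i)^2/d_i\big].$$
Define $\Delta:=\mathbb E[\jmath_c(X)\mid Y]-\mathcal I$ and $g:=\varepsilon-\mathcal I$.

Since $\operatorname{Var}|X|^2=2l$,
$$\mathbb E[\Delta;\mathcal G]\ge-\tfrac12\mathbb E[|X|^2;\mathcal G^c]\ge-\tfrac12\big(\delta l+\sqrt{2\delta l}\big).$$
Consequently,
$$\mathbb E[\Delta\mid\mathcal G]\ge-\beta,\qquad\beta:=2\delta l+\tfrac12.\tag{11}$$

Fix an output in $\mathcal G$, with posterior $\mu\le e^\varepsilon\gamma$. Jensen's inequality gives $\mathbb E_\mu\jmath_c\le\log\mathbb E_\mu e^{\jmath_c}\le\varepsilon$. Thus $\Delta\le g$, and (11) implies $g\ge-\beta$.

We next derive two sharper bounds on $\Delta$. Under $P_c$, with independent standard normal $z_i$,
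$$\jmath_c=\mathcal I+\tfrac12(|c|^2-\nu)+\sum_i\big[\sqrt{d_i}\,c_iz_i-\tfrac12r_i(z_i^2-1)\big].$$
Its variance is $W:=\sum_id_ic_i^2+\nu_2/2$, where $\nu_2:=\sum_ir_i^2\le\nu$. Its characteristic function $\phi$ satisfies, for $|t|\le1$,
$$|\phi(t)|=\prod_i(1+t^2r_i^2)^{-1/4}\exp\Big(-\frac{t^2d_ic_i^2}{2(1+t^2r_i^2)}\Big)\le e^{-t^2W/4}.$$
Esseen's inequality [18] states that a real random variable with characteristic function $\phi$ lies in any given unit interval with probability at most $C\int_{-1}^1|\phi(t)|\,dt$. Here this bound is $O((1+W)^{-1/2})$.

Summing over unit intervals gives, for every real $a$,
$$\mathbb E_\mu\jmath_c\le a+e^\varepsilon\mathbb E_\gamma(\jmath_c-a)_+=a+e^{\varepsilon-a}\mathbb E_{P_c}\big[(\jmath_c-a)_+e^{-(\jmath_c-a)}\big]\le a+\frac{Ce^{\varepsilon-a}}{\sqrt{1+W}}.$$
Taking $a=\varepsilon-\frac12\log(1+W)$ yields
$$\Delta\le g-\tfrac12\log(1+W)+C.\tag{12}$$

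For the second bound, Jensen's inequality gives $2\mathbb E_\mu\jmath_c\le\varepsilon+\log\mathbb E_{P_c}e^{\jmath_c}$. For standard normal $z$ and $r\ge0$,
$$\log\mathbb Ee^{bz-r(z^2-1)/2}=\frac{b^2}{2(1+r)}+\frac{r-\log(1+r)}2\le\frac{b^2}2+\frac{r^2}4.$$
Therefore
$$2\Delta\le g+\tfrac12(|c|^2-\nu+W).\tag{13}$$

Let $\mathcal A:=\{\sum_ir_ic_i^2>\nu/4\}$. Markov's inequality gives $\mathbb P[\mathcal A\mid\mathcal G]\le8\nu_2/\nu$. We claim that, on $\mathcal G$,
$$\Delta\le g_+-\tfrac12\log(1+\nu)+\tfrac12\mathbf 1_{\mathcal A}\log(2\nu/\nu_2)+C.$$
There are three cases.

- On $\mathcal A$, use (12) and $W\ge\nu_2/2$.
- Off $\mathcal A$ with $W\ge\nu/4$, use (12).
- Off $\mathcal A$ with $W<\nu/4$, we have $|c|^2\le\nu/2$. Then (13) gives $\Delta\le g/2-\nu/16$.

Average the claim over $\mathcal G$. The indicator term contributes $O(1)$, since $x\log(2/x)$ is bounded on $(0,1]$. With (11) and $g_+\le g+\beta$, we obtain
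$$\varepsilon\ge\log M_0-4\delta l-C.\tag{14}$$

**(Step 2) A bound on ball radii.** Fix $j\in\{1,2\}$ with $j\le n$. Equip $\mathbb R^j$ with the norm $\|x\|^2:=\sum_{i\le j}x_i^2/d_i$, and let $X'$ and $\bar X'$ be the first $j$ coordinates of $X$ and $\bar X$.

Put $\alpha:=e^{-\varepsilon}$. Let $\varrho(x)$ be the radius of the ball centered at $x$ with $\gamma$-measure $\alpha/2$. By inclusion of balls, $\varrho$ is $1$-Lipschitz for this norm.

On $\mathcal G$, the ball of radius $\varrho(\bar X')$ about $\bar X'$ has posterior probability at most $1/2$. Hence $\varrho(\bar X')^2\le2\,\mathbb E[\|X'-\bar X'\|^2\mid Y]$ on $\mathcal G$. Since $\varrho(X')^2\le2\varrho(\bar X')^2+2\|X'-\bar X'\|^2$,
$$\mathbb E[\varrho(X')^2;\mathcal G]\le6\,\mathbb E\|X'-\bar X'\|^2\le12.\tag{15}$$
We combine this with the following fact. Within Euclidean distance $1/(1+|x|)$ of $x$, the Gaussian density is at most $e$ times its value at $x$.

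**(Step 3) The term $M_2$.** If $n=1$, then $M_2\le M_0$. Otherwise take $j=2$, and write $s:=|x|^2/2$ and $\zeta:=e^\varepsilon\sqrt{d_1d_2}$. The balls are ellipses with semi-axes $\varrho\sqrt{d_1}$ and $\varrho\sqrt{d_2}$. The density bound gives
$$\varrho(x)^2\ge\min\Big\{\frac1{d_2(1+|x|)^2},\ \frac{e^s}{e\,\zeta}\Big\}.$$
Let $b:=\frac12\log(1/\max\{d_2,\delta\})$. For $s\le b$, we have $1/d_2\ge e^{2s}$ and $(1+|x|)^2\le4e^s$. Hence $\varrho(x)^2\ge e^s/\max\{4,e\zeta\}$.

At $x=X'$, the variable $s$ is exponential with mean one. Thus $\mathbb E[e^s;\,s\le b,\ \mathcal G]\ge b-\delta e^b\ge b-1$. By (15),
$$b-1\le12\max\{4,e\zeta\}.$$
If $b>49$, then $\zeta\gtrsim1+2b=L(\max\{d_2,\delta\})$, that is, $e^\varepsilon\gtrsim M_2$. If $b\le49$, then $M_2\le99M_0$, and (14) suffices.

**(Step 4) The term $M_1$.** Take $j=1$, and use the notation of (5). For $|x|\in J_k$, the density bound gives
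$$\sqrt{d_1}\,\varrho(x)\gtrsim\min\{w_k,\alpha e^k\}=w_k\min\{1,\alpha/q_k\}.\tag{16}$$
Let $p:=\max\{\delta,\alpha\}$ and $m_k:=\mathbb P[|X_1|\in J_k]\asymp q_k$. Note that $m_0>0.84$.

If $2p\le m_0$, choose the largest $k$ with $m_k\ge2p$. Otherwise choose $k=0$. In both cases, using $\delta\le\min\{p,1/2\}$,
$$q_k\asymp p,\qquad w_k^{-2}\asymp L(p),\qquad\mathbb P[|X_1|\in J_k,\ \mathcal G]\ge m_k-\delta\gtrsim p.$$
Now (15) and (16) yield $d_1\gtrsim p\,(\alpha/p)^2/L(p)$, that is, $\alpha^2\lesssim d_1h(p)$.

If $p=\delta$, then $\alpha\lesssim\sqrt{d_1h(\delta)}$. If $p=\alpha$, then $\alpha\lesssim d_1L(\alpha)$. In that case either $\alpha\le d_1$ or $L(\alpha)\le L(d_1)$, so $\alpha\lesssim h(d_1)$. Thus $e^\varepsilon\gtrsim M_1$ in all cases.

Together with (14) and Step 3, this proves (ii). ∎
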